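# A Finite-Width Expansion for Individual Networks Beats the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width expansions usually describe a random neural network after averaging over its weights. Evaluating a given network calls for the opposite average, in which the weights are fixed and the input is random. At width $n$, sampling computes this average to root mean squared error $\varepsilon$ in time $n^2/\varepsilon^2$. Cumulant propagation saves a factor of $n$ but keeps the exponent of $\varepsilon$. We prove an expansion of the input average to all orders in the width, valid at fixed depth for every polynomially bounded activation, including ReLU and thresholds. Its terms are indexed by graphs, and graphs with fewer than $K$ independent cycles suffice for mean squared error $O(n^{-K})$. This gives a deterministic estimator with running time $n^{(1/3+o(1))K}$, so the exponent of $1/\varepsilon$ falls from $2$ towards $2/3$ as $K$ grows. Under the randomized Exponential Time Hypothesis, time $n^{o(K/\log K)}$ is impossible, already for two layers and one fixed smooth activation.

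## 1 Introduction

Expected losses, error rates and mean activations are all averages of a network over its inputs. They are almost always computed by sampling, which treats the network as a black box. Since the weights are available, it is natural to ask how much can be gained by reading them.

Wu et al. [1] studied this question for wide networks at initialization. Their method, cumulant propagation, passes approximate cumulants of the activations from layer to layer. At fixed depth and inverse-polynomial $\varepsilon$, it attains mean squared error $O(\varepsilon^2)$ in time $O(n/\varepsilon^2)$. To our knowledge this is the best existing guarantee, and it is proved only for polynomial activations, with the ReLU case supported by experiments.

Two questions remain. First, does an expansion of this kind exist for non-polynomial activations? Once the weights are fixed, the neurons of a layer are dependent, and a ReLU network cannot be Taylor expanded. Second, is the rate $1/\varepsilon^2$ intrinsic? Sampling and cumulant propagation work very differently, yet both arrive at it.

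We answer the first question positively and the second negatively. We also determine, up to a logarithmic factor and under a standard hypothesis, how the exponent of the running time must grow with the order of accuracy.

### 1.1 Related Work

Expansions in inverse width for averages over the weights were developed in [2, 3, 4], and more recently in [5]. They give the law of a network at finitely many inputs, rather than the input average of a given network. The closest work to ours is [1], from which we take the problem and the idea of expanding powers of the activation in Hermite polynomials around an approximate Gaussian law. Our estimator differs from theirs, and we make no claim about their particular algorithm.

The leading term of our expansion uses the mean-field recursion of [6]. To bound errors, we write the second moment of an input average using two inputs that share the same weights. Adlam and Pennington [7] use this coupling to compute the variance explained by the parameters of a model, and it also underlies the theory of random projections [8].

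The remaining tools also have precedents. Bounds on derivatives with respect to individual weights appear in [9], and power counting for injective graph sums appears in [10, 11]. Converting injective sums to unrestricted ones and evaluating these along a tree decomposition is standard in subgraph counting [12]. Our exponent uses a theorem of Fomin and Høie [13]. The lower bound combines a theorem of Marx [14] with random self-reduction by polynomial extrapolation [15, 16]. All proofs are in the Supplementary Material (SM).

### 1.2 Our Contributions

1. We expand the input average of an individual network to all orders, with no smoothness assumption on the activations.
2. We bound the joint cumulants of distinct neurons at fixed weights in the same generality.
3. We give a deterministic estimator whose cost grows like $\varepsilon^{-2/3-\eta}$, for any $\eta>0$.
4. We prove a conditional lower bound whose exponent matches up to a factor $O(\log K)$.

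## 2 Averaging over Inputs at Fixed Weights

**Problem setup and notation.** The input $x\in\mathbb R^n$ has iid coordinates from a fixed law with mean $0$, variance $1$ and finite moments of all orders. Gaussian and Boolean inputs are examples. The independent $n\times n$ matrices $A^1,\dots,A^L$ have iid $\mathcal N(0,1/n)$ entries, and
$$a^0=x,\qquad a^\ell=\phi_\ell(A^\ell a^{\ell-1}).$$
Each $\phi_\ell$ acts coordinatewise and is Borel, polynomially bounded and not almost everywhere constant. Given the weights, we want to compute
$$\mu_i=\mathbb E_x\,a^L_i .$$
Suitable choices of $\phi_L$ make $\mu_i$ a mean output, an expected loss or a tail probability.

We write $\mathbb E_x$ for the average over the input alone. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to all the randomness, and $g$ is a standard Gaussian. Constants may depend on $L$, the activations, the input law and the orders of expansion, but never on $n$ or on neuron indices.

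### 2.1 The Mean-Field Pass

Start from $m^0=0$, $\rho_0=0$ and $s_0=1$. Let $\psi_\ell(h)$ and $\nu_\ell(h)$ be the mean and variance of $\phi_\ell(h+s_{\ell-1}g)$, and set
$$h^\ell=A^\ell m^{\ell-1},\quad m^\ell=\psi_\ell(h^\ell),\quad \rho_\ell=\mathbb E\,\psi_\ell(\sqrt{\rho_{\ell-1}}\,g)^2,\quad s_\ell^2=\mathbb E\,\nu_\ell(\sqrt{\rho_{\ell-1}}\,g).$$
The vectors $h^\ell,m^\ell$ depend only on the weights. The numbers $\rho_\ell\ge0$ and $s_\ell>0$ are constants.

A *vertex function* for layer $\ell\ge1$ is a polynomial in the one-dimensional integrals
$$I^\ell_{q,k}(h)=\mathbb E\big[\phi_\ell(h+s_{\ell-1}g)^q g^k\big].\tag{1}$$
For layer $0$ it is a constant, and we put $h^0=0$. Each integral is the convolution of a polynomially bounded function with a Schwartz function. Vertex functions are therefore smooth, with polynomially bounded derivatives of all orders.

### 2.2 Diagrams

A *diagram* $H$ is a connected simple graph with the following data.

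- Each vertex $w$ has a layer $\ell(w)\in\{0,\dots,L\}$ and a vertex function $f_w$ for that layer.
- Exactly one vertex, the root, lies in layer $L$.
- Each edge $e$ joins consecutive layers and has a multiplicity $k_e\ge1$.

A labelling $\lambda:V(H)\to[n]$ sends each edge $e$ to a weight of the network, denoted $A_{\lambda(e)}$. The value of the diagram is
$$Z_H(i)=\sum_{\lambda:\ \lambda(\mathrm{root})=i}\ \prod_e A_{\lambda(e)}^{k_e}\prod_w f_w\big(h^{\ell(w)}_{\lambda(w)}\big).\tag{2}$$
Its *cycle rank* is $c(H)=|E(H)|-|V(H)|+1$, where multiplicities are ignored.

**Example 1.** Let $L=2$. If the first-layer neurons were uncorrelated, the variance of the $i$th second-layer preactivation would be approximately $\sum_j(A^2_{ij})^2\nu_1(h^1_j)$. This is one edge of multiplicity two, with cycle rank $0$. Their correlations first enter through $\sum_{j,j',t}A^2_{ij}A^2_{ij'}A^1_{jt}A^1_{j't}$, a four-cycle with cycle rank $1$.

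## 3 Finite-Width Expansion for an Individual Network

### 3.1 Main Result: Each Cycle Buys a Factor of the Width

**Theorem 1.** *For every integer $K\ge1$ there is a finite list $\mathcal H_K$ of diagrams, independent of $n$ and all of cycle rank less than $K$, such that*
$$\mathbb E\Big(\mu_i-\sum_{H\in\mathcal H_K}Z_H(i)\Big)^2=O(n^{-K}).$$

The proof constructs the list in two stages. The first expands far beyond order $K$, so that errors can be summed by the triangle inequality. It needs no smoothness of the activations, because all derivatives fall on a Gaussian density. The second stage removes the diagrams with many cycles.

### 3.2 Cumulants: Distinct Neurons Are Nearly Independent

The same expansion shows that higher cumulants are small for a typical draw of the weights.

**Theorem 2.** *Let $r\ge2$ and let $i_1,\dots,i_r$ be distinct. The joint cumulant $\kappa_x$ over the input satisfies*
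$$\mathbb E\,\kappa_x(a^L_{i_1},\dots,a^L_{i_r})^2=O(n^{1-r}).$$

## 4 The Cost of Accuracy

### 4.1 Upper Bound: Treewidth Sets the Exponent

We count arithmetic operations and evaluations of the integrals (1). Only $O(n)$ such evaluations are needed. For ReLU they have closed forms in the Gaussian density and distribution function.

Let $t(c)$ be the largest treewidth of a connected graph of cycle rank at most $c$.

**Corollary 1.** *A deterministic algorithm estimates all of $\mu_1,\dots,\mu_n$, each with mean squared error $O(n^{-K})$, in $O(n^{t(K-1)+1})$ operations. Moreover, $t(2)\le2$, $t(4)\le3$, and for every $\eta>0$,*
$$t(c)\le(1/3+\eta)c+O_\eta(1).$$

Thus mean squared error $O(n^{-5})$ costs $O(n^4)$, where sampling needs order $n^7$. In general, with $\varepsilon=n^{-K/2}$, the cost is
$$O\big(n^{C_\eta}\,\varepsilon^{-2/3-\eta}\big),$$
where $C_\eta$ depends only on $\eta$. The saving over cumulant propagation comes from never forming a cumulant tensor: each diagram is contracted in the order best suited to it.

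### 4.2 Lower Bound: The Exponent Must Grow Almost Linearly

The randomized Exponential Time Hypothesis (rETH) states that 3-SAT on $N$ variables has no bounded-error randomized algorithm running in time $2^{o(N)}$. In this subsection, algorithms are Turing machines that receive the weights rounded to $n$ binary digits.

**Theorem 3.** *Let $L=2$, let $x$ be Gaussian, and let $\phi_1=\phi_2=(\sin+\cos)/10$. Assume rETH and let $f$ be computable. No randomized algorithm, given $K$ and a network of width $n\ge f(K)$, estimates $\mu_1$ with mean squared error at most $n^{-K}$ in time $f(K)\,n^{o(K/\log K)}$.*

In particular, no estimator for this network runs in time polynomial in $n$ and $\log(1/\varepsilon)$.

## 5 Conclusion

The input average of a wide random network has an expansion to all orders, even for discontinuous activations. Evaluating it beats the Monte Carlo exponent, and the almost linear growth of the exponent with $K$ is unavoidable in general under rETH.

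The results concern Gaussian weights, fixed depth and fixed $K$. Our constants grow very quickly with $L$ and $K$, so we claim no practical speedup. The lower bound is proved for one smooth activation, not for ReLU. Whether the exponent $2/3$ can be lowered remains open.

## Broader Impact

This work is theoretical. Its guarantees apply at initialization and should not be read as certificates for trained models.

# Supplementary Material

We write $X=O_*(\delta)$ if $\|X\|_p=O(\delta)$ for every finite $p$. By Hölder's inequality, such bounds multiply.

## S1 Two inputs through the same weights

Define the fluctuations $u^\ell=a^\ell-m^\ell$ and $y^\ell=A^\ell u^{\ell-1}$. Then
$$u^\ell_j=U_\ell(h^\ell_j,y^\ell_j),\qquad U_\ell(h,y)=\phi_\ell(h+y)-\psi_\ell(h).$$
All coordinates of $h^\ell,m^\ell,y^\ell,u^\ell$ are $O_*(1)$. This follows by induction: given the input and the earlier layers, $h^\ell_j$ and $y^\ell_j$ are centered Gaussians with variances $|m^{\ell-1}|^2/n$ and $|u^{\ell-1}|^2/n$.

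Let $\tilde x$ be an independent copy of $x$, and mark with a tilde the quantities computed from it using the same weights. For square-integrable $F$,
$$\mathbb E\big(\mathbb E_xF(A,x)\big)^2=\mathbb E\big[F(A,x)F(A,\tilde x)\big].\tag{S1}$$

**Lemma S1.** *Fix $s>0$, $\gamma\ge0$ and an integer $D\ge0$. Suppose that $F:\mathbb R^2\to\mathbb R$ satisfies $|F(y)|\le B(1+|y|)^\gamma$ and is orthogonal under $\mathcal N(0,s^2I)$ to all polynomials of degree at most $2D$. If $Y\sim\mathcal N(b,\Sigma)$ and $\Delta=|b|+\|\Sigma-s^2I\|_{\rm op}$, then*
$$|\mathbb EF(Y)|\le C_{s,D,\gamma}\,B\,\Delta^{D+1}(1+\Delta)^\gamma .$$

*Proof.* For $\Delta>s^2/2$, the growth bound suffices. On the convex region $\Delta\le s^2/2$, the Gaussian density is smooth in $(b,\Sigma)$. Each derivative of order $j$ is the density times a polynomial in $y$ of degree at most $2j$ with bounded coefficients. Hence the derivatives of $\mathbb EF(Y)$ of order at most $D$ vanish at $(0,s^2I)$, and those of order $D+1$ are $O(B)$ throughout the region. Apply Taylor's theorem. ∎

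Let $e^\ell=m^\ell/|m^\ell|$, or the first basis vector if $m^\ell=0$. Define
$$\beta_\ell=n^{-1/2}\big(\langle u^\ell,e^\ell\rangle,\langle\tilde u^\ell,e^\ell\rangle\big),$$
and let $\Gamma_\ell$ be $1/n$ times the $2\times2$ Gram matrix of $u^\ell,\tilde u^\ell$.

For $\ell\ge1$, let $\mathcal G_\ell$ be generated by $x,\tilde x,A^1,\dots,A^{\ell-1}$ and the standard Gaussian vector $\zeta=\sqrt n\,A^\ell e^{\ell-1}$. Then $h^\ell=\zeta\,|m^{\ell-1}|/\sqrt n$ and $e^\ell$ are $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, the pairs $(y^\ell_j,\tilde y^\ell_j)$ are independent over $j$, with laws
$$\mathcal N\big(\zeta_j\beta_{\ell-1},\ \Gamma_{\ell-1}-\beta_{\ell-1}\beta_{\ell-1}^\top\big).\tag{S2}$$

**Lemma S2.** *For $0\le\ell\le L$, each of $\beta_\ell$, $\Gamma_\ell-s_\ell^2I$ and $|m^\ell|^2/n-\rho_\ell$ is $O_*(n^{-1/4})$.*

*Proof.* For $\ell=0$ this follows from moment bounds for iid sums. Assume it for $\ell-1$, and omit the index $\ell$. The law (S2) has $\Delta=O_*(n^{-1/4})$ relative to $\mathcal N(0,s_{\ell-1}^2I)$.

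Let $\xi_j$ be any one of
$$u_j,\quad\tilde u_j,\quad u_j\tilde u_j,\quad u_j^2-\nu(h_j),\quad\tilde u_j^2-\nu(h_j).$$
It is a polynomially bounded function of $(h_j,y_j,\tilde y_j)$. For each fixed $h_j$, it has mean zero when $(y_j,\tilde y_j)\sim\mathcal N(0,s_{\ell-1}^2I)$. Lemma S1 with $D=0$ gives $\bar\xi_j:=\mathbb E[\xi_j\mid\mathcal G]=O_*(n^{-1/4})$.

Let $v$ be a $\mathcal G$-measurable unit vector. By Cauchy–Schwarz, $\sum_jv_j\bar\xi_j=O_*(n^{1/4})$. For $p\ge4$, the conditional Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\Big|\sum_jv_j(\xi_j-\bar\xi_j)\Big|^p\le C_p\,\mathbb E\max_j|\xi_j-\bar\xi_j|^p=O(n).$$
Therefore $n^{-1/2}\sum_jv_j\xi_j=O_*(n^{-1/4})$. Taking $v=e^\ell$ bounds $\beta_\ell$. Taking $v_j=n^{-1/2}$ shows that
$$\Gamma_\ell=\Big(\frac1n\sum_j\nu(h_j)\Big)I+O_*(n^{-1/4}).$$

Finally, let $f$ be $\nu$ or $\psi^2$. Given the earlier layers, the $h_j$ are iid $\mathcal N(0,\hat\rho)$ with $\hat\rho=|m^{\ell-1}|^2/n$. Thus $n^{-1}\sum_jf(h_j)=\mathbb E_gf(\sqrt{\hat\rho}\,g)+O_*(n^{-1/2})$. The map $\rho\mapsto\mathbb Ef(\sqrt\rho\,g)$ has the polynomially bounded derivative $\frac12\mathbb Ef''(\sqrt\rho\,g)$. Replacing $\hat\rho$ by $\rho_{\ell-1}$ therefore costs $O_*(n^{-1/4})$, and yields $s_\ell^2$ or $\rho_\ell$ respectively. ∎

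Fix a layer $\ell$ and a cutoff $D$. Let
$$P_p(h,y)=\sum_{k=0}^Db^\ell_{p,k}(h)\,y^k$$
be the orthogonal projection of $y\mapsto U_\ell(h,y)^p$ onto polynomials of degree at most $D$ in $L^2(\mathcal N(0,s_{\ell-1}^2))$. Each $b^\ell_{p,k}$ is a linear combination of the integrals $\mathbb E[U_\ell(h,s_{\ell-1}g)^pg^j]$, so it is a vertex function.

**Lemma S3.** *Let $S\subset[n]$, and let the integers $p_j\ge1$, $j\in S$, have bounded sum. For every $q\ge2$,*
$$\mathcal E:=\mathbb E_x\prod_{j\in S}(u^\ell_j)^{p_j}-\mathbb E_x\prod_{j\in S}P_{p_j}(h^\ell_j,y^\ell_j)\quad\text{satisfies}\quad\|\mathcal E\|_q=O\big(n^{-(D+1)/(8q)}\big).$$

*Proof.* Replace the factors one at a time. This writes $\mathcal E$ as a sum of $|S|$ terms $\mathbb E_x\prod_jF_j(h_j,y_j)$. In each term all $F_j$ are polynomially bounded, and one of them is a remainder $R=U_\ell^p-P_p$. By (S1) and conditional independence, the second moment of such a term is
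$$\mathbb E\prod_{j\in S}\mathbb E\big[F_j(h_j,y_j)F_j(h_j,\tilde y_j)\mid\mathcal G_\ell\big].$$

For every $h$, the function $R(h,y)R(h,\tilde y)$ is orthogonal to $y^a\tilde y^b$ whenever $\min(a,b)\le D$. It is therefore orthogonal to all polynomials of degree at most $2D$. By (S2) and Lemmas S1 and S2, its conditional expectation is $O_*(n^{-(D+1)/4})$. The other factors are $O_*(1)$, so $\|\mathcal E\|_2=O(n^{-(D+1)/8})$.

Jensen's inequality also gives $\mathcal E=O_*(1)$. Conclude using $\mathbb E|\mathcal E|^q\le\|\mathcal E\|_2\,\big\||\mathcal E|^{q-1}\big\|_2$. ∎

## S2 Expansion of moments

View the network as a layered graph. Fix cutoffs $D_1,\dots,D_L$ and a set $B$ of neurons in layer $L$.

Given multiplicities $k_e\ge0$ on the edges, let $k_w$ be the total multiplicity from neuron $w$ to the layer below. Let $p_w$ be the total multiplicity to the layer above, with $p_w=\mathbf 1\{w\in B\}$ in layer $L$. We call $(k_e)$ a *configuration on $B$* if, for every neuron in a layer $\ell\ge1$, we have $k_w\le D_\ell$, and $k_w=0$ whenever $p_w=0$. Its weight is
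$$\prod_e\frac{A_e^{k_e}}{k_e!}\ \prod_{w:\ \ell(w)\ge1,\ p_w>0}k_w!\;b^{\ell(w)}_{p_w,k_w}(h_w)\ \prod_{w:\ \ell(w)=0}\mathbb E\,x_1^{p_w}.\tag{S3}$$
A configuration uses a bounded number of edges, and each is joined to $B$ by an upward path of used edges.

Let $\widehat M(B)$ be the sum of the weights (S3), and let $M(B)=\mathbb E_x\prod_{i\in B}u^L_i$.

**Proposition S1.** *For all $r$, $R$ and $q\ge2$, there are cutoffs such that $\|M(B)-\widehat M(B)\|_q=O(n^{-R})$ whenever $|B|\le r$.*

*Proof.* Apply Lemma S3 in layer $L$. Substitute $y^L_j=\sum_tA^L_{jt}u^{L-1}_t$ and expand the powers by the multinomial theorem. The result is a combination of moments of $u^{L-1}$, with coefficients that do not depend on $x$. Repeat down to layer $0$, where the moments of $u^0=x$ factor exactly. This produces $\widehat M(B)$.

When layer $\ell$ is reached, the expression has $O(n^C)$ terms. Each is an $O_*(1)$ coefficient times a moment of $u^\ell$ of bounded degree. Both $C$ and the degree bound depend only on $r,D_{\ell+1},\dots,D_L$. By Hölder's inequality and Lemma S3, the error introduced in this layer has $L^q$ norm $O(n^{C-(D_\ell+1)/(16q)})$. Choose $D_\ell\ge16q(R+C)$, successively for $\ell=L,\dots,1$. ∎

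## S3 Power counting

**Lemma S4.** *Let $\Psi$ be a product of a bounded number of fixed vertex functions, evaluated at coordinates of $h^0,\dots,h^L$. For distinct edges $e_1,\dots,e_t$ of the network and fixed $k_1,\dots,k_t\ge1$,*
$$\mathbb E\Big[\Psi\prod_{a=1}^tA_{e_a}^{k_a}\Big]=O(n^{-t}).$$

*Proof.* We first show that every partial derivative of $h^\ell_j$ of fixed order, with respect to the weights, is $O_*(1)$. If this holds for $h^{\ell-1}$, it holds for $m^{\ell-1}$ by the chain rule, and it is trivial for $m^0$. Consider a derivative of $h^\ell_j=\sum_bA^\ell_{jb}m^{\ell-1}_b$.

- If it involves an entry of $A^\ell$, it is zero or a derivative, possibly of order zero, of a single $m^{\ell-1}_b$.
- Otherwise it equals $\sum_bA^\ell_{jb}\,\partial m^{\ell-1}_b$. This is conditionally Gaussian with variance $n^{-1}\sum_b(\partial m_b^{\ell-1})^2=O_*(1)$.

Thus all derivatives of $\Psi$ are $O_*(1)$.

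For each edge with $k_a=1$, integrate by parts using $\mathbb E[A_eF]=n^{-1}\mathbb E[\partial_eF]$. The derivative falls only on $\Psi$, because the edges are distinct. Every remaining edge has $k_a\ge2$ and contributes a factor $O_*(n^{-1})$. ∎

Let $Z^*_H(i)$ be the sum (2) restricted to labellings that are injective within each layer.

**Lemma S5.** *For every diagram, $\mathbb E\,Z^*_H(i)^2=O(n^{-c(H)})$.*

*Proof.* Two injective labellings give two copies of $H$ in the network with a common root. Their union is a connected simple graph $G$ containing a copy of $H$, so $c(G)\ge c(H)$. The copies can overlap in boundedly many patterns. Each pattern has at most $n^{|V(G)|-1}$ labellings, and each labelling contributes $O(n^{-|E(G)|})$ by Lemma S4. The total for the pattern is $O(n^{-c(G)})$. ∎

### S3.1 Proof of Theorem 1

We have $\mu_i=m^L_i+M(\{i\})$, and $m^L_i$ is the value of a one-vertex diagram. By Proposition S1, we may replace $M(\{i\})$ by $\widehat M(\{i\})$ with $L^2$ error $O(n^{-K/2})$.

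Group the configurations on $\{i\}$ by isomorphism type, preserving layers and multiplicities. There are finitely many types. Each contributes $Z^*_H(i)$ for some diagram $H$, once the factorials and the reciprocal of the number of automorphisms are absorbed into the root function.

It remains to show that every $Z^*_H(i)$ is, up to $L^2$ error $O(n^{-K/2})$, a fixed linear combination of values $Z_{H'}(i)$ with $c(H')<K$. We use induction on the number of vertices.

If $c(H)\ge K$, Lemma S5 allows the empty combination. Otherwise, sort the labellings in (2) by their coincidences to get
$$Z^*_H(i)=Z_H(i)-\sum_\pi Z^*_{H/\pi}(i).$$
Here $\pi$ ranges over the partitions of $V(H)$ whose blocks each lie in one layer and are not all singletons. The diagram $H/\pi$ merges each block, multiplies its vertex functions, and adds the multiplicities of edges that become parallel. It has fewer vertices than $H$, so the induction hypothesis applies. Finally, absorb the coefficients into the root functions. ∎

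### S3.2 Proof of Theorem 2

Let $J=\{i_1,\dots,i_r\}$. Cumulants of order at least two are invariant under shifts, so
$$\kappa_x=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}M(B),$$
where $\pi$ ranges over the partitions of $J$. Define $\hat\kappa$ in the same way from $\widehat M$. Proposition S1 with $q=2r$ and $R=r$ gives $\|\kappa_x-\hat\kappa\|_2=O(n^{-r})$.

Regard $\hat\kappa$ as a polynomial in the explicit factors $A_e$ of (S3), holding the vectors $h^\ell$ fixed. Suppose that a set $E$ of edges does not connect $J$. Split $J$ into nonempty sets $J_1,J_2$ with no path in $E$ between them, and set $A_e=0$ outside $E$. Configurations then split into vertex-disjoint parts, so
$$\widehat M(B)=\widehat M(B\cap J_1)\,\widehat M(B\cap J_2).$$

Now $\hat\kappa$ is the coefficient of $\prod_{i\in J}\tau_i$ in the formal logarithm of $\sum_{B\subset J}\widehat M(B)\prod_{i\in B}\tau_i$. This sum factors over $J_1$ and $J_2$, so the coefficient vanishes. Hence $\hat\kappa$ has no monomial supported in $E$.

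Every edge of a configuration is joined to $J$, so each remaining monomial has connected support containing $J$. Its coefficient is a bounded sum of products of vertex functions. In $\mathbb E\hat\kappa^2$, two supports have a connected union $G\supset J$, of one of boundedly many shapes. A shape has at most $n^{|V(G)|-r}$ labellings. By Lemma S4 it contributes $O(n^{|V(G)|-r-|E(G)|})=O(n^{1-r})$. ∎

## S4 Proof of Corollary 1

The mean-field pass costs $O(n^2)$. Given a diagram of treewidth $w$, root an optimal tree decomposition at a bag containing the root vertex. Sum out the other labels from the leaves upward. Every table has at most $n^{w+1}$ entries, so all the values $Z_H(i)$ are obtained in $O(n^{w+1})$ operations. Since $t(0)=1$, Theorem 1 gives the stated cost.

To bound $t(c)$, take a connected graph of cycle rank at most $c$. Repeatedly delete leaves and suppress vertices of degree two, discarding any parallel edge this creates. The cycle rank does not increase. Reversing a step cannot raise the treewidth above the larger of its current value and $2$.

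The process ends at a single vertex or at a graph of minimum degree at least three. In the second case, split each vertex of degree $d$ into a path of $d-2$ vertices of degree three. The result is a simple cubic graph with the same cycle rank, which contains the reduced graph as a minor. It has at most $2c-2$ vertices.

For $c\le2$ there is no such graph. For $c\le4$ it is $K_4$, $K_{3,3}$ or the triangular prism, each of treewidth three. In general we use the theorem of Fomin and Høie [13]: for every $\eta>0$, every graph of maximum degree three on sufficiently many vertices $N$ has pathwidth at most $(1/6+\eta)N$. Treewidth is at most pathwidth and does not increase under taking minors, which proves the claim. ∎

## S5 Proof of Theorem 3

In Partitioned Subgraph Isomorphism, we are given a pattern graph on $[d]$ with $k$ edges and a host graph on $N$ vertices $V=V_1\sqcup\dots\sqcup V_d$. A *solution* is a choice of $j_\alpha\in V_\alpha$ such that $j_\alpha j_{\alpha'}$ is a host edge for every pattern edge $\alpha\alpha'$.

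Marx [14, Corollary 6.3] showed that deciding whether a solution exists in time $f(k)N^{o(k/\log k)}$ refutes the Exponential Time Hypothesis. His reduction is deterministic, so a randomized algorithm with this running time refutes rETH. We construct one from a supposed estimator.

We may assume that the pattern has no isolated vertices, so $d\le2k$. By adding isolated host vertices, we may assume that $N$ exceeds any prescribed computable function of $k$. All constants and $o(1)$ terms below depend computably on $k$. Put $n=N^8$ and identify $V$ with the first $N$ neurons of layer one.

### S5.1 Encoding the instance in a derivative

Write $\phi=(\sin+\cos)/10$ and $G=A^1(A^1)^\top$, and let $w$ be $\sqrt n$ times the first row of $A^2$. Then
$$\mu_1=Q(w,G):=\mathbb E_{z\sim\mathcal N(0,G)}\ \phi\Big(n^{-1/2}\sum_jw_j\phi(z_j)\Big).$$
Sample $A^1$ and $(w_j)_{j\notin V}$ from their Gaussian laws. With probability $1-O(n^{-1/2})$ we have $\lambda_{\min}(G)\ge n^{-3}$ [17], and we work on this event.

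For a pattern edge $e$, let $B_e$ be the $n\times n$ adjacency matrix of the host edges between its two classes. For $\theta\in\mathbb R^{d+k}$, indexed by the vertices and edges of the pattern, set
$$w_j(\theta)=\theta_\alpha\ \ (j\in V_\alpha),\qquad G(\theta)=G+n^{-6}\sum_e\theta_eB_e,\qquad F(\theta)=Q(w(\theta),G(\theta)).$$
The coordinates of $w$ outside $V$ keep their sampled values. For bounded $\theta$, the matrix $G(\theta)$ is positive definite.

Differentiating the Gaussian density and integrating by parts shows that $\partial/\partial\theta_e$ acts on the integrand as $n^{-6}\sum\partial_{z_j}\partial_{z_{j'}}$. The sum is over the host edges $jj'$ in $B_e$.

Let $T$ be the derivative of $F$ at $0$, taken once in each coordinate. Put $S=n^{-1/2}\sum_{j\notin V}w_j\phi(z_j)$ with $z=A^1x$. Since $S$ does not involve $(z_j)_{j\in V}$, differentiating first in the $\theta_\alpha$ and then in the $\theta_e$ gives
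$$T=n^{-d/2-6k}\sum_{\text{solutions}}\mathbb E_x\Big[\phi^{(d)}(S)\prod_{\alpha=1}^d\phi^{(\deg\alpha)}(z_{j_\alpha})\Big].\tag{S4}$$
In particular, $T=0$ if there is no solution.

We next rule out cancellation. Since $\mathbb ES^2\le1/50$, we have $\mathbb E_xS^2\le1/5$ with probability at least $0.9$. Every derivative of $\phi$ has the form $(\pm\sin\pm\cos)/10$, so on this event
$$|\mathbb E_x\phi^{(d)}(S)|\ge\tfrac1{10}\big(1-\tfrac1{10}-\tfrac1{\sqrt5}\big)>\tfrac1{25}.$$

Condition on everything except the rows of $A^1$ indexed by $V$. Every summand in (S4) has the same conditional mean,
$$\prod_\alpha\phi^{(\deg\alpha)}(0)\cdot\mathbb E_x\big[\phi^{(d)}(S)e^{-d|x|^2/(2n)}\big]=\pm10^{-d}e^{-d/2}\,\mathbb E_x\phi^{(d)}(S)+o(1).$$
Its gradient in each of its $d$ rows has the form $\mathbb E_x[b(x)x]$ with $|b|\le1$, and so has norm at most one. Apply Gaussian concentration and a union bound over at most $N^d$ tuples. With probability $1-o(1)$, all summands lie within $n^{-1/4}$ of their common mean.

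Hence, if a solution exists, $|T|\ge n^{-8k}$ with probability at least $0.9-o(1)$.

### S5.2 Computing the derivative from typical networks

Set $D=32k$. A derivative in $\theta_\alpha$ produces at most $N$ terms with a factor $n^{-1/2}$. A derivative in $\theta_e$ produces at most $N^2$ terms with a factor $n^{-6}$. On $[0,D]^{d+k}$, all derivatives of $F$ of order $D$ are therefore
$$O\big((N/\sqrt n)^D\big)=O(n^{-12k}).$$
The number $T$ is a coefficient of the Taylor polynomial of $F$ of degree $D-1$. By interpolation, it is within $O(n^{-12k})$ of a fixed linear combination of the values of $F$ on $\{0,\dots,D-1\}^{d+k}$.

Fix a point $\theta$ of this grid and draw $\xi\sim\mathcal N(0,I_N)$. Let $q(\tau)$ be the value of $Q(\cdot,G(\theta))$ when the coordinates in $V$ are
$$w_V=(1-\tau)\,w_V(\theta)+\tau\xi .$$
Then $q(0)=F(\theta)$. With probability $1-o(1)$ we have $\|\xi\|_1\le2N$, and then $q^{(D)}=O(n^{-12k})$ everywhere.

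Lagrange extrapolation from the nodes $\tau_a=1+a/N$, $0\le a<D$, recovers $q(0)$ with error $O(n^{-12k})$. Its coefficients are $O(N^D)=O(n^{4k})$. So if every $q(\tau_a)$ is known to within $n^{-14k}$, then $T$ is known to within $O(n^{-10k})$. This decides the instance.

Each $q(\tau_a)$ is the value of $\mu_1$ for a network that we can construct. Its first layer is $G(\theta)^{1/2}G^{-1/2}A^1$, its vector $w$ is as above, and the other rows of its second layer are fresh Gaussians. The law of this network is within $o(1)$ in total variation of the initialization law, by the following two facts about its independent layers.

- The vector $w_V$ has law $\mathcal N((1-\tau_a)w_V(\theta),\tau_a^2I_N)$. Its Kullback–Leibler divergence from $\mathcal N(0,I_N)$ is $O(1/N)$.
- The matrix $G^{-1/2}A^1$ is Haar orthogonal and independent of $G$. The density of $G$ is proportional to $\det(G)^{-1/2}e^{-n\operatorname{tr}G/2}$. The deterministic shift $G(\theta)-G$ has trace zero and operator norm $O(Nn^{-6})$. It therefore changes this density by a factor $1+o(1)$ on the event $\lambda_{\min}(G)\ge n^{-3}$.

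Run the supposed estimator on these networks with $K=30k$. By Markov's inequality, each answer is accurate to $n^{-14k}$ except with probability $n^{-2k}+o(1)$. The number of calls depends only on $k$, so all answers are accurate with probability $1-o(1)$.

Gaussian sampling and matrix square roots can be carried out to polynomially many digits in polynomial time. This yields the correctly rounded weights with probability $1-o(1)$.

The reduction thus succeeds with probability at least $0.9-o(1)$. Its running time is $f'(k)\,n^{O(1)+o(k/\log k)}=f'(k)\,N^{o(k/\log k)}$ for a computable $f'$, which contradicts rETH. ∎
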